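# THE CRITICAL MOMENT OF POLYNOMIAL MARTINGALES WITH UNIT CONDITIONAL VARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study homogeneous polynomials of degree $d$, without diagonal terms, in martingale differences which have unit *conditional* variances and *unconditional* $L(r)$ norms at most $\mu$, where $r>2$, $\mu\ge2$. A Khintchine inequality in $L(p)$, $p>2$, holds on this class if and only if $1-2/p\le(1-2/r)^d$. We find its best constant up to a factor $C^d$ with $C$ absolute. For non-homogeneous polynomials in one such sequence, hypercontractivity fails and is replaced by a log-log Sobolev inequality with the exact leading constant $\ln(r/(r-2))$. We also obtain tail estimates, a lower Khintchine inequality and an invariance principle.

## 1. Introduction. Notations. The question. Summary of results.

Let $F(0)\subset F(1)\subset\dots\subset F(n)$ be a filtration on a probability space $(\Omega,F,\mathbf P)$, with $F(0)$ trivial. We write $\mathbf E_i$ for the conditional expectation given $F(i)$, and $|\eta|_p=(\mathbf E|\eta|^p)^{1/p}$. For each $m=1,\dots,d$ let $\xi(i,m)$, $i\le n$, be martingale differences. A *polynomial martingale* is a sum

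$$Q_d=\sum_{1\le i_1<\dots<i_d\le n}b(i_1,\dots,i_d)\prod_{m=1}^d\xi(i_m,m)\tag{1.1}$$

with non-random coefficients. We put $\|b\|^2=\sum b^2(i_1,\dots,i_d)$ and $B=\{b:\|b\|=1\}$.

Ostrovsky and Sirota [13] bound $\sup_{b\in B}|Q_d|_p$ through moments of order $dp$ of the differences. For independent variables, order $p$ is enough, and their Remark 3.1 draws attention to this gap. In their Section 5.B they turn to normed polynomials, under a condition comparing $\operatorname{Var}Q_d$ with $\|b\|^2$. The simplest assumption on the differences which produces such a norming is

$$\mathbf E_{i-1}\,\xi(i,m)=0,\qquad \mathbf E_{i-1}\,\xi^2(i,m)=1.\tag{1.2}$$

We call these families *normal*. The assumption is classical in time series analysis [6]. Successive conditioning gives $\operatorname{Var}Q_d=\|b\|^2$, so for $p=2$ two moments suffice in place of $2d$.

**Our question is how many unconditional moments a normal family needs when $p>2$.**

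Throughout, $2<r<\infty$ and $\mu\ge2$. Let $\mathcal N(r,\mu)$ be the class of normal families with all $|\xi(i,m)|_r\le\mu$, and put

$$U(p)=U(p;d,r,\mu)=\sup_n\ \sup_{\xi\in\mathcal N(r,\mu)}\ \sup_{b\in B}|Q_d|_p,\qquad \theta=1-\frac2r,\qquad p_d=\frac2{1-\theta^d}.$$

Thus $r=p_1>p_2>\dots$ and $p_d\to2$. *We prove that, for $p>2$,*

$$U(p)<\infty\iff p\le p_d\iff 1-\frac2p\le\Big(1-\frac2r\Big)^d.\tag{1.3}$$

For $d\ge2$ the required order $r$ lies strictly between $p$ and $dp$. For example, the fourth moment of a quadratic form requires exactly $4+2\sqrt2$ moments, against $4$ for independent variables and $8$ for arbitrary martingale differences.

Section 2 gives the size of $U$ in all four parameters. Since $p_d\to2$, non-homogeneous polynomials need a different scale of spaces, which is found in Section 3. Section 4 treats tails and shows that (1.3) is a case of a composition rule for heavy-tailed laws. The examples and two applications are in Section 5.

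The closest earlier results are those of [11], [12], [13]. They concern arbitrary martingale differences, for which the exponents obey Hölder's additive rule $1/p=\sum1/r_m$. The factor $(p/\ln p)^d$ is presented in [13] as unimprovable, but Rio's inequality [15] and Hölder's inequality already give $(ep)^{d/2}$. For $d=1$, optimal inequalities involving conditional variances are due to Pinelis [14], and no moments are lost in that case. For polynomials in independent variables see [2], [7], and for limit theorems for quadratic forms in martingale differences see [4]. We have not found the multiplicative rule (1.3) in the literature.

Several ideas are borrowed. The induction over the degree is that of [11]. Switching on large differences on a rare event goes back to Lesigne and Volný [8]. Our estimates of a single product resemble the weak triangle inequality for Rényi divergences [9] and the composition of trade-off functions in [3].

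## 2. Main result: moment estimates in the normal case.

Define

$$\kappa=\Big(1-\frac2p\Big)\sum_{k=1}^d\theta^{-k}=\frac rp\cdot\frac{p-2}{p_d-2},\qquad K=\exp\frac{\pi^2(r-2)}{16}.\tag{2.1}$$

**Theorem 2.1.** *Let $d\ge1$, $r>2$, $\mu\ge2$.*

*(a) If $p>p_d$, then $U(p)=\infty$.*

*(b) At the critical exponent,*

$$(\mu^r-1)^{1/p_d}\le U(p_d)\le K\mu^{r/p_d},\tag{2.2}$$

*where $K$ does not depend on the degree.*

*(c) There are absolute constants $c,C>0$ such that for $2<p\le p_d$*

$$c^d\,\mu^\kappa\Big(1+\frac p{\ln\mu}\Big)^{d/2}\le U(p)\le C^d\,\mu^\kappa\Big(1+\frac p{\ln\mu}\Big)^{d/2}.\tag{2.3}$$

**Proof.** Part (a) and the lower bounds are proved in Section 5.A. Here we prove the upper bounds.

**0. Two known inequalities.** Let $D_j$ be martingale differences and $s\ge2$. Rio [15] proved that

$$\Big|\sum D_j\Big|_s^2\le(s-1)\sum|D_j|_s^2.\tag{2.4}$$

Pinelis [14, Theorem 4.1] proved that, with an absolute constant $C_0$ and for every $z\in[1,s]$,

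$$\Big|\sum D_j\Big|_s\le C_0\Big(z\,\big|\max_j|D_j|\big|_s+\sqrt z\,e^{s/z}\,\Big|\Big(\sum\mathbf E_{j-1}D_j^2\Big)^{1/2}\Big|_s\Big).\tag{2.5}$$

**1. One product.** Let $Y$ be $F(j-1)$-measurable and $\xi=\xi(j,m)$. Let $2<s<r$, and define $s'$ by $1-2/s=\theta(1-2/s')$. We claim that

$$|Y\xi|_s\le\mu^{1-2/s'}\,|Y|_{s'}.\tag{2.6}$$

Put $t=(s-2)/(r-2)$, so that $s=2(1-t)+rt$. By the conditional Hölder inequality and (1.2), $\mathbf E_{j-1}|\xi|^s\le(\mathbf E_{j-1}|\xi|^r)^t$. The ordinary Hölder inequality now gives

$$\mathbf E|Y\xi|^s\le\big(\mathbf E|Y|^{s/(1-t)}\big)^{1-t}\mu^{rt}.$$

Since $1-2(1-t)/s=rt/s=(1-2/s)/\theta$, we have $s/(1-t)=s'$ and $rt/s=1-2/s'$. This proves (2.6).

**2. The induction scheme.** Let $2<p\le p_d$. For $k=1,\dots,d$ define $s_k$ and $w_k$ by

$$1-\frac2{s_k}=\Big(1-\frac2p\Big)\theta^{k-d},\qquad w_k=\frac1\theta\Big(1-\frac2{s_k}\Big).$$

Then $p=s_d<\dots<s_1\le r$, $\ 1-2/p\le w_k\le1$, and $\sum w_k=\kappa$. In particular $\kappa\le d$.

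Let $U_k=U(s_k;k,r,\mu)$ and $U_0=1$. Grouping by the last index, write

$$Q_k=\sum_jD_j,\qquad D_j=Y_j\,\xi(j,k).\tag{2.7}$$

Here $Y_j$ is an $F(j-1)$-measurable polynomial of degree $k-1$. Its coefficients $b_j=b(\cdot,j)$ satisfy $\sum\|b_j\|^2=\|b\|^2$. With $\beta_j=U_{k-1}\|b_j\|$ and $\lambda=\mu^{w_k}$ we have

$$|D_j|_{s_k}\le\lambda\beta_j,\qquad\big|(\mathbf E_{j-1}D_j^2)^{1/2}\big|_{s_k}=|Y_j|_{s_k}\le\beta_j.\tag{2.8}$$

For $k\ge2$ the first inequality is (2.6) with $s=s_k$, $s'=s_{k-1}$. For $k=1$ the $Y_j$ are numbers, and it follows by interpolation between $L(2)$ and $L(r)$.

**3. The critical exponent.** If $p=p_d$, then $s_k=p_k$ and $\kappa=r/p_d$. By (2.4) and (2.8),

$$U_k\le\sqrt{p_k-1}\,\mu^{w_k}U_{k-1}.$$

We have $p_k-1=(1+\theta^k)/(1-\theta^k)$ and $\theta^{-l}-1\ge l(\theta^{-1}-1)$. Therefore

$$\sum_{k\ge1}\ln\sqrt{p_k-1}=\sum_{l\ \mathrm{odd}}\frac1{l(\theta^{-l}-1)}\le\frac{\pi^2}8\cdot\frac\theta{1-\theta}=\ln K,$$

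and the upper bound in (2.2) follows.

**4. The logarithmic gain.** Fix $k$, write $s=s_k$, and normalize so that $\sum\beta_j^2=1$. Put $z=\max(1,s/\ln(e\lambda))$. Then $z\in[1,s]$ and $e^{s/z}\le e\lambda$.

The numbers $\beta_j$ exceeding $z^{-1/2}$ have sum at most $\sqrt z$. By the triangle inequality, these indices contribute at most $\lambda\sqrt z$ to $|Q_k|_s$. Over the remaining indices,

$$\big|\max|D_j|\big|_s\le\lambda\Big(\sum\beta_j^s\Big)^{1/s}\le\lambda z^{1/s-1/2}\le2\lambda z^{-1/2}.$$

The last norm in (2.5) is at most $1$, by (2.8) and the triangle inequality in $L(s/2)$. Applying (2.5) to the remaining indices, we obtain

$$U_k\le C_1\,\mu^{w_k}\Big(1+\frac{s_k}{1+w_k\ln\mu}\Big)^{1/2}U_{k-1}\tag{2.9}$$

with $C_1$ absolute.

Since $\theta\ge(1-2/p)^{1/d}$, we have

$$1-2/s_k\le(1-2/p)^{k/d}\le1-2k/(dp),$$

that is, $s_k\le dp/k$. If $p\ge3$, then $w_k\ge1/3$. If $p<3$, then $s_k\le3d/k$. In both cases the expression in parentheses in (2.9) is at most $(4d/k)(1+p/\ln\mu)$. It remains to multiply over $k$ and use $d^d/d!\le e^d$. $\square$

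**Remark 2.1.** The upper bounds use only $\mathbf E_{i-1}\xi^2(i,m)\le1$ in place of the second equality in (1.2). They extend to $n=\infty$ by martingale convergence and Fatou's lemma.

## 3. Non-homogeneous case.

In this section $\xi(i,m)=\xi_i$ for all $m$. The products $\prod_{i\in S}\xi_i$, $S\subset\{1,\dots,n\}$, are orthonormal, as one sees by conditioning on the largest index and repeating. Hence every multilinear polynomial is an orthogonal sum $f=\sum_{d\ge0}f_d$, where $f_0$ is a constant and $f_d$ has the form (1.1). Put $T_\rho f=\sum\rho^df_d$ for $0<\rho\le1$.

For independent signs, $T_\rho$ is a contraction from $L(2)$ to $L(1+\rho^{-2})$, and $\sum d\,|f_d|_2^2$ controls the entropy of $f^2$ (Bonami [1], Gross [5]). The next theorem shows what remains of these facts for normal sequences.

**Theorem 3.1.** *Let $(\xi_i)\in\mathcal N(r,\mu)$, $|f|_2=1$ and $\alpha>0$. Then*

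$$\mathbf Ef^2\ln^\alpha(e+f^2)\le C(\alpha,r,\mu)\sum_d\Big(\frac r{r-2}\Big)^{\alpha d}|f_d|_2^2,\tag{3.1}$$

$$\mathbf Ef^2\ln\ln(e+f^2)\le\ln\frac r{r-2}\cdot\sum_dd\,|f_d|_2^2+C(r,\mu).\tag{3.2}$$

*The coefficient $\ln\frac r{r-2}$ cannot be decreased. The quantity $\mathbf E(T_\rho f)^2\ln^\alpha(e+(T_\rho f)^2)$ is bounded over all such $n,\xi,f$ if and only if $\rho^2\le\theta^\alpha$. The norm $|T_\rho f|_p$ is unbounded for every $\rho\in(0,1]$ and $p>2$.*

**Proof.** The negative statements are proved in Section 5.A.

**1. A weighted inequality.** Let $w\ge1$ be any random variable with $\mathbf Ee^w\le4$. We show that every multilinear polynomial $g$ satisfies

$$\mathbf Eg^2w^\alpha\le C(\alpha,r,\mu)\sum_d\theta^{-\alpha d}|g_d|_2^2.\tag{3.3}$$

The events $A_j=\{\theta^{-j}\le w<\theta^{-j-1}\}$, $j\ge0$, form a partition, and $\mathbf P(A_j)\le4\exp(-\theta^{-j})$. Since $1/2-1/p_d=\theta^d/2$, Hölder's inequality and (2.2) give

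$$|g_d1_{A_j}|_2\le|g_d|_{p_d}\,\mathbf P(A_j)^{\theta^d/2}\le2K\mu^{r/2}\exp(-\theta^{d-j}/2)\,|g_d|_2.$$

This also holds for $d=0$, with $p_0=\infty$. Put $h(l)=\theta^{-\alpha l/2}\exp(-\theta^{-l}/2)$ for $l\in\mathbb Z$. Then

$$\mathbf Eg^2w^\alpha\le\sum_j\theta^{-\alpha(j+1)}|g1_{A_j}|_2^2\le4K^2\mu^r\theta^{-\alpha}\sum_j\Big(\sum_dh(j-d)\,\theta^{-\alpha d/2}|g_d|_2\Big)^2.$$

The sequence $h$ is summable over $\mathbb Z$, so Young's convolution inequality proves (3.3).

**2. Powers of the logarithm.** If $|g|_2\le1$, then $w=\ln(e+g^2)$ is admissible in (3.3). The choice $g=f$ gives (3.1). The choice $g=T_\rho f$ gives the asserted boundedness when $\rho^2\le\theta^\alpha$.

**3. The double logarithm.** We adapt the usual proof that the logarithm is operator monotone. Let $w=\ln(e+f^2)$, and let $C_*$ be the constant in (3.3) for $\alpha=1$. For $t>0$ put

$$g=\sum_d\frac{f_d}{C_*\theta^{-d}+t},\qquad S(t)=\sum_d\frac{|f_d|_2^2}{C_*\theta^{-d}+t}.$$

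Then $\mathbf Efg=S(t)$, and $\mathbf Eg^2(w+t)\le S(t)$ by (3.3). Consequently

$$\mathbf E\frac{f^2}{w+t}\ge2\mathbf Efg-\mathbf Eg^2(w+t)\ge S(t).$$

Now use $\ln y=\int_0^\infty\big(\frac1{1+t}-\frac1{y+t}\big)dt$ and $\sum|f_d|_2^2=1$:

$$\mathbf Ef^2\ln w\le\int_0^\infty\Big(\frac1{1+t}-S(t)\Big)dt=\sum_d|f_d|_2^2\,\ln(C_*\theta^{-d}).$$

This is (3.2). $\square$

## 4. Bounds for tails in the normal case.

We return to the general families $\xi(i,m)$ and begin with heavy tails.

Let $\Lambda:[0,1]\to[0,1]$ be continuous, concave and non-decreasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$. Assume that $\Lambda(t)/t^\gamma$ is non-increasing for some $\gamma\in(0,1)$. Define the iterates $\Lambda_0(t)=t$ and $\Lambda_k=\Lambda_{k-1}\circ\Lambda$.

**Theorem 4.1.** *Let $\Lambda$ be as above and $L\ge2$. Consider the normal families satisfying*

$$\mathbf E\,\xi^2(i,m)1_A\le L\,\Lambda(\mathbf P(A))\quad\text{for all events }A.\tag{4.1}$$

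*Then for $0<t\le1$*

$$\Lambda_d(t)\le\sup\mathbf E\,Q_d^21_A\le\Big(\frac{36L}{1-\gamma}\Big)^d\Lambda_d(t),\tag{4.2}$$

*where the supremum is over these families, all $n$, all $b\in B$ and all $A$ with $\mathbf P(A)\le t$.*

**Proof.** The lower bound is proved in Section 5.A. Each $\Lambda_k$ is concave and non-decreasing. For $k\ge1$ the function $\Lambda_k(t)/t^\gamma$ is non-increasing, being the product of $\Lambda_{k-1}(\Lambda(t))/\Lambda(t)$ and $\Lambda(t)/t^\gamma$.

**1. One product.** Let $Y$ be $F(j-1)$-measurable, with $\mathbf EY^21_A\le\Lambda_{k-1}(\mathbf P(A))$ for all $A$. Given $A$, put $\varphi=\mathbf E_{j-1}(\xi^2(j,k)1_A)$. Then $0\le\varphi\le1$ by (1.2), and $\mathbf E\varphi\le L\Lambda(\mathbf P(A))$. By concavity,

$$\mathbf EY^2\xi^2(j,k)1_A=\int_0^1\mathbf EY^21_{\{\varphi>v\}}\,dv\le\Lambda_{k-1}(\mathbf E\varphi)\le L\Lambda_k(\mathbf P(A)).$$

**2. One sum.** Let $\Gamma=\Lambda_k$, $k\ge1$. Let $\eta_j$ be martingale differences with $\mathbf E\eta_j^21_A\le\Gamma(\mathbf P(A))$ for all $A$, and let $S=\sum\beta_j\eta_j$ with $\sum\beta_j^2=1$. Since $\Gamma(v)/v$ is non-increasing, the hypothesis applied to level sets gives

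$$\mathbf P\big(\eta_j^2>\Gamma(v)/v\big)\le v,\qquad0<v\le1.\tag{4.3}$$

Fix $A$ with $\mathbf P(A)=t>0$, and put $y^2=\Gamma(t)/t$ and $s=4/(1-\gamma)$. For $v\ge t$ we have $(\Gamma(v)/v)^{s/2}\le y^s(t/v)^2$. Hence (4.3) yields

$$\mathbf E\eta_j^21_{\{|\eta_j|>y\}}\le\Gamma(t),\qquad\mathbf E|\eta_j|^s1_{\{|\eta_j|\le y\}}\le ty^s+y^s\int_t^1(t/v)^2dv\le2ty^s.$$

Split each $\eta_j$ at the level $y$ and center both parts conditionally. This gives $S=S'+S''$, where $S'$ collects the large parts. By orthogonality $|S'|_2\le\sqrt{\Gamma(t)}$, and by (2.4) $|S''|_s\le2\sqrt s\,(2t)^{1/s}y$. Since $s\ge4$,

$$|S1_A|_2\le|S'|_2+t^{1/2-1/s}|S''|_s\le3\sqrt{s\,\Gamma(t)}.$$

**3. Induction.** Apply steps 1 and 2 to the decomposition (2.7). Each degree adds one iteration of $\Lambda$ and the factor $9sL=36L/(1-\gamma)$. $\square$

**Remark 4.1.** If a normal family has tails uniformly $O(x^{-r})$, then (4.1) holds with $\Lambda(t)=t^\theta$. Taking $A=\{|Q_d|>x\}$ gives $\mathbf P(|Q_d|>x)=O(x^{-p_d})$ uniformly in $b\in B$, with no logarithmic loss. The theorem also covers laws with no moments above the second. For $\Lambda(t)=2/\ln(e^2/t)$, the function $1/\Lambda_d(t)$ has the order of the $d$-fold iterated logarithm of $1/t$.

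We pass to exponential tails. For arbitrary martingale differences with tails $\exp(-x^q)$, the worst tail of $Q_d$ has an exponent of order $x^{2q/(d(q+2))}$ [11, Theorem 1]. Normality improves this by exactly a power of the logarithm.

**Theorem 4.2.** *Let $q>0$ and $L>e$. Let $T(x)$ be the supremum of $\mathbf P(|Q_d|\ge x)$ over all $n$, all $b\in B$ and all normal families with $\mathbf E\exp|\xi(i,m)|^q\le L$. Then for $x\ge x_0$*

$$e^{-C_2\Psi(x)}\le T(x)\le e^{-C_3\Psi(x)},\qquad\Psi(x)=\big(x^{2/d}\ln x\big)^{q/(q+2)},\tag{4.4}$$

*where $x_0,C_2,C_3>0$ depend only on $d,q,L$.*

**Proof.** Put $\Phi(u)=(u^{1+2/q}/\ln u)^{d/2}$. For fixed $a>0$,

$$\lim_{x\to\infty}\frac{\Phi(a\Psi(x))}x=\Big(a^{1+2/q}\,\frac{d(q+2)}{2q}\Big)^{d/2}.\tag{4.5}$$

For $p\ge3$ the family belongs to $\mathcal N(dp,C_4p^{1/q})$, with $C_4=C_4(d,q,L)\ge2$. For $r=dp$, Bernoulli's inequality gives $p\le p_d$. Thus (2.3) and $\kappa\le d$ imply $|Q_d|_p\le C_5\Phi(p)$.

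Take $p=a\Psi(x)$ with $a$ small. By (4.5), $|Q_d|_p\le x/e$ for large $x$, and Markov's inequality gives $T(x)\le e^{-p}$. The lower bound is proved below. $\square$

## 5. Concluding remarks.

### A. Examples: proofs of the lower bounds.

All examples in this subsection use a single sequence $\xi(i,m)=\xi_i$.

**The cascade.** The idea is that each jump makes the current event rarer, which leaves room for a larger jump at the next step.

Fix $1\ge\pi_0\ge\dots\ge\pi_d>0$ and events $\Omega_0\supset\dots\supset\Omega_d$ with $\mathbf P(\Omega_k)=\pi_k$. Let $\varepsilon_i$ be independent symmetric signs, independent of these events. Let $F(i)$ be generated by $\varepsilon_1,\dots,\varepsilon_i$ and $\Omega_0,\dots,\Omega_{i-1}$. Put $\xi_1=\varepsilon_1$ and

$$\xi_{k+1}=\varepsilon_{k+1}\big(a_k1_{\Omega_k}+1-1_{\Omega_{k-1}}\big),\qquad a_k=\sqrt{\pi_{k-1}/\pi_k},\qquad k=1,\dots,d.\tag{5.1}$$

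This sequence is normal. The monomial $Z=\xi_2\cdots\xi_{d+1}$ is symmetric. Its modulus equals $H=\sqrt{\pi_0/\pi_d}$ on $\Omega_d$, equals $0$ on $\Omega_0\setminus\Omega_d$, and equals $1$ outside $\Omega_0$.

**Theorem 2.1.** Let $M=\mu^r-1>3$, $0<\delta\le1$ and $\pi_k=M(\delta/M)^{\theta^{-k}}$. Then

$$\pi_ka_k^r=(\pi_{k-1}/\pi_k^\theta)^{r/2}=M,$$

so the cascade belongs to $\mathcal N(r,\mu)$. Since $\theta^{-d}-1=2/(p_d-2)$,

$$H=(M/\delta)^{1/(p_d-2)},\qquad\mathbf E|Z|^p=1-\delta+\delta\,(M/\delta)^{(p-2)/(p_d-2)}.\tag{5.2}$$

Letting $\delta\to0$ proves (a). The choice $\delta=1$ gives $|Z|_p=M^{\kappa/r}$, which proves the lower bound in (b). For $p\le p_d$ we have $\kappa/r\le1/2$, so this norm is at least $\mu^\kappa/\sqrt2$. This proves (c) when $p<\ln\mu$.

For $p\ge\ln\mu$ we use a *block product*. Let the $\xi_i$ be independent, equal to $\pm a$ with probability $1/(2a^2)$ each and to $0$ otherwise. For consecutive blocks $I_1,\dots,I_d$ of length $N$, put

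$$Q_d=\prod_{m=1}^d\Big(N^{-1/2}\sum_{i\in I_m}\xi_i\Big),\qquad\text{so that}\qquad\mathbf P\big(Q_d=(a\sqrt N)^d\big)\ge(2a^2)^{-Nd}.\tag{5.3}$$

Take $a=\mu$ and $N=\lfloor p/\ln\mu\rfloor$. Since $2\mu^2\le\mu^3$, we get $|Q_d|_p\ge(e^{-3}\mu\sqrt N)^d$. As $3N\ge1+p/\ln\mu$ and $\kappa\le d$, this completes (c).

**Theorem 3.1.** Take $f=Z$ with $\delta=1$, and let $d\to\infty$. Then $\ln H^2=(\theta^{-d}-1)\ln M$, so the left side of (3.2) equals $d\ln(1/\theta)+O(1)$. Next,

$$\mathbf E(T_\rho Z)^2\ln^\alpha\big(e+(T_\rho Z)^2\big)=\rho^{2d}\ln^\alpha(e+\rho^{2d}H^2)\sim(\rho^2\theta^{-\alpha})^d\ln^\alpha M,$$

which is unbounded if $\rho^2>\theta^\alpha$. Finally, $|T_\rho Z|_p=\rho^dH^{1-2/p}\to\infty$ for $p>2$.

**Theorem 4.1.** Take $\pi_k=\Lambda_{d-k}(t)$ in the cascade. This is allowed because $\Lambda(v)\ge v$. If $\mathbf P(A)=v$, then by concavity

$$\mathbf E\,\xi_{k+1}^21_A\le\min(v,\pi_k)\frac{\Lambda(\pi_k)}{\pi_k}+v\le2\Lambda(v).$$

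So (4.1) holds, while $\mathbf P(\Omega_d)=t$ and $\mathbf EZ^21_{\Omega_d}=\pi_0=\Lambda_d(t)$.

**Theorem 4.2.** For large $u$ put $a=u^{1/q}$ and $N=\lceil u/\ln u\rceil$. At the first step reveal a sign $\xi_1$ and an independent event of probability $\min(1,L-e)\,e^{-u}$. On this event let the following $Nd$ variables be those of (5.3). Outside it let them be independent signs.

The sequence is normal and $\mathbf E\exp|\xi_i|^q\le L$. By (5.3), the block product is at least $\Phi(u)$ with probability at least $e^{-C_6u}$, where $C_6=C_6(d,q,L)$. By (4.5), it remains to take $u$ equal to a large multiple of $\Psi(x)$. $\square$

### B. Two applications.

**The lower Khintchine inequality.** *For fixed $r$ and $\mu$, its best constant on $\mathcal N(r,\mu)$ is doubly exponentially small in the degree:*

$$(K\mu)^{-r(\theta^{-d}-1)/2}\le\inf\frac{|Q_d|_1}{|Q_d|_2}\le(\mu^r-1)^{-(\theta^{-d}-1)/2}.\tag{5.4}$$

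**Proof.** For $b\in B$, Hölder's inequality gives $|Q_d|_1\ge(\mathbf E|Q_d|^{p_d})^{-1/(p_d-2)}$. By (2.2), $\mathbf E|Q_d|^{p_d}\le(K\mu)^r$. The right side of (5.4) is $|Z|_1=1/H$ for $\delta=1$. $\square$

**The invariance principle.** Let $Q_d(\xi)$, $b\in B$, be a polynomial in a single sequence from $\mathcal N(r,\mu)$. Let $Q_d(G)$ be the same polynomial in independent standard Gaussian variables. Let $\tau_i$ be the sum of the squared coefficients of the monomials containing $\xi_i$, and let $\tau=\max\tau_i$.

*If $p_d\le3$, then for every $\phi\in C^3$ with $|\phi''|,|\phi'''|\le1$,*

$$|\mathbf E\phi(Q_d(\xi))-\mathbf E\phi(Q_d(G))|\le C(r,\mu)\,d\,\tau^{(p_d-2)/2},\tag{5.5}$$

*and the power of $\tau$ cannot be increased.*

For quadratic forms with three moments the exact rate is therefore $\tau^{1/8}$. For independent variables one has $\tau^{1/2}$ [10].

**Proof.** We use Lindeberg's replacement, as in [16], [10], with $G$ independent of $F(n)$. Each sequence $(\xi_1,\dots,\xi_i,G_{i+1},\dots,G_n)$ is normal for the filtration $F(j)\vee\sigma(G_1,\dots,G_j)$. Its $L(r)$ norms are at most $\mu'=\max(\mu,|G_1|_r)$.

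Two consecutive values of the polynomial are $X+\xi_iV$ and $X+G_iV$, where $X,V$ are measurable with respect to $F(i-1)\vee\sigma(G_{i+1},\dots,G_n)$. Given this $\sigma$-field, both $\xi_i$ and $G_i$ have mean $0$ and variance $1$. So the Taylor terms of $\phi$ at $X$ up to order two have equal expectations. For an increment $y$ the remainder is at most $\min(y^2,|y|^3)\le|y|^{p_d}$.

The increments $\xi_iV$ and $G_iV$ are polynomials of degree $d$ with coefficient norm $\sqrt{\tau_i}$. By (2.2), the total error is at most $2(K\mu')^r\sum\tau_i^{p_d/2}$. Since $\sum\tau_i=d$, (5.5) follows.

For optimality, place $N$ independent cascades one after another, with $N$ large and $\delta=MN^{-(p_d-2)/2}$. Then $H=\sqrt N$ by (5.2). Take $Q_d=N^{-1/2}(Z_1+\dots+Z_N)$, so that $\tau=1/N$. We have

$$\mathbf E\cos\frac Z{\sqrt N}=1-\frac1{2N}+\frac\delta N\Big(\cos1-\frac12\Big)+O(N^{-2}).$$

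For a product of $d$ independent Gaussian variables the same expansion holds without the term containing $\delta$. Raise both expansions to the power $N$. Since $N\delta\to\infty$, the left side of (5.5) for $\phi=\cos$ is asymptotic to $e^{-1/2}(\cos1-\tfrac12)M\tau^{(p_d-2)/2}$, and $\cos1>\frac12$. $\square$

### C. Other conditional moments.

Let $p\ge2$, $0<\nu<p$ and $\nu<r_m<\infty$. Consider martingale differences with $\mathbf E_{i-1}|\xi(i,m)|^\nu\le1$ and $\mathbf E|\xi(i,m)|^{r_m}\le2$. *Then $|Q_d|_p$ is bounded uniformly over these families, all $n$ and all $b\in B$ if and only if*

$$1-\frac\nu p\le\Theta:=\prod_{m=1}^d\Big(1-\frac\nu{r_m}\Big).\tag{5.6}$$

**Proof.** The proof of (2.6) is unchanged when $2$ is replaced by $\nu$. Put $s_d=p$ and $1-\nu/s_k=(1-\nu/r_k)(1-\nu/s_{k-1})$. Condition (5.6) ensures that $2\le s_k<r_k$ for $k\ge2$ and $2\le s_1\le r_1$. So the induction based on (2.4) and (2.7) applies.

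Conversely, use (5.1) with $a_k=(\pi_{k-1}/\pi_k)^{1/\nu}$ and $\pi_{k-1}=\pi_k^{1-\nu/r_k}$. Put $\xi(m+1,m)=\xi_{m+1}$ and let all other differences vanish. Both moment conditions hold, and $\mathbf E|Z|^p\ge\pi_d^{\,1-(1-\Theta)p/\nu}$. If (5.6) fails, this tends to infinity as $\pi_d\to0$. $\square$

For equal $r_m$, the required order of moments is $\nu/(1-(1-\nu/p)^{1/d})$. It tends to $dp$ as $\nu\to0$ and to $p$ as $\nu\to p$. The two orders appearing in [13] are thus the endpoints of one exact scale.
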